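# A Short Proof of Corrected Convergence Rates for Exponential Squared Loss in the Spatial Single-Index Varying-Coefficient Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Wang and Song stated convergence rates for a penalized spline estimator with exponential squared loss in a spatial single-index varying-coefficient model. We show that their theorem is false as printed and give a short proof of a corrected version. Besides smoothness, moment, mixing and curvature conditions, we assume a centered score, joint identification of the index and the coefficient functions, and a spatial parameter that is known or estimated beforehand at the target rate. Let $r\ge2$ be the smoothness, $K\to\infty$ the number of knots, and $a_n$ the slope of the penalty at the nonzero functions. If $K=O(n^{1/(2r+1)})$ and $K^{7/4}a_n\to0$, a local minimizer converges at the rate $K^{-r}+a_n$. For $K\asymp n^{1/(2r+1)}$ this gives the published rates. The proof projects the noise onto two subspaces that do not depend on the parameters.

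**Keywords:** spatial autoregression; single-index varying-coefficient model; exponential squared loss; convergence rate

## 1. Introduction

The exponential squared loss is bounded, so a single outlier has little effect on the fit. Ref. [1] used it for variable selection in linear regression. It was carried to single-index varying-coefficient models in [2] and to spatial autoregression in [3]. Wang, Wang and Song [4] combined the two models. Their main result, Theorem 1, asserts the rate $n^{-r/(2r+1)}+a_n$ for the coefficient functions and $n^{-1/(2r+1)}+a_n$ for the index. Ref. [5] states corresponding rates for least squares without a spatial lag.

The argument in [4] follows Fan and Li [6] and expands the criterion in all parameters. It replaces the sample Hessian by its expectation throughout a ball of growing dimension, without proof. This step is the main difficulty, because the loss is not convex and the spline basis moves with the index.

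We avoid the Hessian of the criterion. Up to a negligible error, all fitted vectors near the truth lie in one linear space of dimension $O(K)$, and their squares lie in one space of dimension $O(K^2)$. One variance bound then controls both noise terms. No covering argument, exponential inequality or convexity lemma is needed. The contributions are as follows.

1. We prove the rate $K^{-r}+a_n$ for the index and the functions. The proof needs a centered score, joint identification, a known or sufficiently accurate spatial parameter, a growing number of knots, and $K^{7/4}a_n\to0$. It quotes only the Efron–Stein and Davydov inequalities and uses no lemma of [4].
2. We show that the first four of these requirements cannot simply be dropped. In particular, the printed theorem is false. We do not know whether the last requirement is needed.
3. With an upper eigenvalue bound and a large enough penalty, we deduce that the zero functions are estimated as exactly zero.

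Several ingredients are borrowed. Comparing a minimizer with a reference point and projecting the noise are standard in least squares theory [7]. The spline estimate is a Peano kernel argument from classical spline theory [8]. Measuring dependence by resampling one error is also used for network data in [9]. The bias caused by a spatial lag is well known [10]; Ref. [11] corrects it for redescending losses in fixed dimension, assuming symmetric errors.

Section 2 defines the estimator, Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. Appendix A contains the proofs.

## 2. Methodology

### 2.1. Model Setup

The observations satisfy

$$Y=\rho_0WY+\mu+\varepsilon,\qquad \mu_i=z_i^Tg_0(t_i),\qquad t_i=U_i^T\alpha_0 .\tag{1}$$

Here $W$ is a nonrandom $n\times n$ matrix, $U_i\in\mathbb R^m$ and $z_i\in\mathbb R^q$, with $m$ and $q$ fixed. The unit vector $\alpha_0$ has a positive first entry. The components $g_{j0}$ of $g_0$ are nonzero for $j\le d$ and vanish for $j>d$. Put $H=(I-\rho_0W)^{-1}$.

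We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm on the index interval $T=[a,b]$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

### 2.2. Basis Function Expansion

For knots $a=c_0<c_1<\dots<c_K<c_{K+1}=b$, we use the radial space of [4]:

$$S=\operatorname{span}\{1,t,\dots,t^{p-1},|t-c_1|^{2p-1},\dots,|t-c_K|^{2p-1}\}.$$

Its elements are defined on the whole real line.

### 2.3. The Penalized Robust Regression Estimator

Let $\ell_\gamma(x)=1-e^{-x^2/\gamma}$. For a unit vector $\alpha$ and $s\in S^q$, define

$$L(\alpha,s)=\frac1n\sum_{i=1}^n\ell_{\gamma_n}(R_i)+\sum_{j=1}^qP_j(\|s_j\|),\qquad R=A\Big\{Y-\hat\rho WY-\big(z_i^Ts(U_i^T\alpha)\big)_{i\le n}\Big\}.\tag{2}$$

As in [5], a block of spline coefficients is measured by the $L^2$ norm of its function. The tuning constant $\gamma_n$, the penalties $P_j$ and the value $\hat\rho$ may depend on the data.

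Ref. [4] uses two different criteria, and we treat both:

- $A=H$ and $\hat\rho=\rho_0$ gives the criterion in its condition (C8) and its proofs.
- $A=I$ gives the criterion in its Section 2.3, with $\rho$ held at $\hat\rho$.

In either case, put $e=A\varepsilon$.

## 3. Theoretical Properties

For $\phi\perp\alpha_0$ and $\delta\in S^q$, let $\theta=(\phi,\delta)$ and $|\theta|^2=|\phi|^2+\|\delta\|^2$. In orthonormal coordinates for $\theta$, define $x_i$ by

$$x_i^T\theta=z_i^T\{\delta(t_i)+g_0'(t_i)\,U_i^T\phi\}.$$

**Assumptions.** The numbering follows [4].

- **(C1)** The $U_i$ are bounded, and $t_i\in T$.
- **(C2)** Each $g_{j0}$ belongs to $C^r(T)$, where $2\le r\le p$.
- **(C3)** $E|z_i|^6<\infty$. The $\varepsilon_i$ have mean zero and variance $\sigma^2$, and are independent of each other and of the covariates.
- **(C4)** The sequence $(U_i,z_i)$ is strictly stationary and strongly mixing at a geometric rate.
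- **(C5)** All knot spacings lie between $c/K$ and $C/K$.
- **(C6)** Each $P_j$ is continuous and nonnegative, with $P_j(0)=0$. For $j\le d$, it is twice differentiable on a fixed neighborhood of $\|g_{j0}\|$, where $|P_j''|\le b_n=o_p(1)$.
- **(C7)** The absolute row and column sums of $W$ and $H$ are bounded.
- **(C8)** $\gamma_n\to\gamma_0>0$ in probability, and $E\ell_{\gamma_0}''(e_i)\ge c$ for all $i$ and $n$.
- **(C9)** $E(x_1^T\theta)^2\ge c|\theta|^2$ for all $\theta$ and $K$.
- **(C10)** $E\ell_\gamma'(e_i)=0$ for all $i$, $n$ and $\gamma\in\Gamma$. Here $\Gamma\subset(0,\infty)$ is a compact interval containing $\gamma_0$, with $\Pr(\gamma_n\in\Gamma)\to1$.

Conditions (C1)–(C8) are our reading of those in [4]. There the values $U^T\alpha$ fill a bounded interval as $\alpha$ varies, which bounds $U$. The relation between $p$ and $r$ and the independence of errors and covariates are left implicit. The number $b_n$ is used in the proof as a bound on second derivatives. The matrix condition (C8) of [4] factors into our (C8) and a condition on the design.

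Condition (C9) includes the index directions and is uniform in $K$. The printed condition covers only the spline directions, although the proof in [4] uses both. Condition (C10) is an addition. It holds when the errors are symmetric.

Put

$$a_n=\max_{j\le d}\big|P_j'(\|g_{j0}\|)\big|,\qquad \eta=K^{-r}+a_n .$$

**Theorem 1.** *Assume (C1)–(C10). Suppose that $K\to\infty$, $K=O(n^{1/(2r+1)})$, $K^{7/4}a_n=o_p(1)$ and $\hat\rho-\rho_0=O_p(\eta)$. Then, with probability tending to one, $L$ has a local minimizer $(\hat\alpha,\hat g)$, and it can be chosen so that*

*(i) $|\hat\alpha-\alpha_0|=O_p(\eta)$;*

*(ii) $\|\hat g_j-g_{j0}\|=O_p(\eta)$ for $j=1,\dots,q$.*

*In particular, both errors are $O_p(n^{-r/(2r+1)}+a_n)$ when $K\asymp n^{1/(2r+1)}$.*

Part (ii) gives the rate asserted in [4]. Part (i) is sharper than the printed rate, whose exponent may be a misprint.

The restriction $K^{7/4}a_n=o_p(1)$ does not appear in Theorem 1 of [4]. It follows from the hypothesis $\sqrt n\,a_n=O_p(1)$ of the other two theorems there. Moreover, every deterministic sequence $a_n\to0$ is covered by the choice

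$$K\asymp\big(n^{-r/(2r+1)}+a_n\big)^{-1/r}.$$

This choice obeys the printed condition $K=O(n^{1/(2r+1)})$ and gives the printed rate. The case left open is that of a slowly vanishing penalty combined with many knots.

The next result concerns variable selection.

**Theorem 2.** *In addition to the assumptions of Theorem 1, suppose that $E(x_1^T\theta)^2\le C|\theta|^2$. For $j>d$, suppose that $P_j(x)\ge c\lambda_jx$ on $[0,\lambda_j]$, where $\lambda_j/\eta\to\infty$ in probability. Then, with probability tending to one, the minimizer constructed for Theorem 1 has $\hat g_j=0$ for all $j>d$.*

We make no claim about exact zeros of $\hat\alpha$, which is not penalized, or about asymptotic normality.

## 4. Counterexamples

Two corrections are immediate. The condition $K=O(n^{1/(2r+1)})$ allows a fixed space $S$, which cannot recover a function outside $S$. Also, if all $g_{j0}$ are constant, the printed conditions can hold although the law of the data does not depend on $\alpha_0$. Thus some lower bound on $K$ and some identification of the index are needed.

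For the other two corrections, take $q=d=1$ and $z_i=1$. Let the $U_i$ be independent and uniform on the unit sphere of $\mathbb R^3$, so that $U_i^T\alpha$ is uniform on $T=[-1,1]$ for every unit $\alpha$. Take

$$g_0(t)=2+t,\qquad r=p=2,\qquad \gamma_n=10,\qquad P_1(x)=x/n,$$

with $K\asymp n^{1/5}$ equally spaced knots, and write $\ell=\ell_{10}$. Condition (C9) holds because $E(x_1^T\theta)^2=\|\delta\|^2/2+|\phi|^2/3$.

Suppose a local minimizer has the rates asserted in [4]. Since $g_0\in S$, Lemma A1(a) gives $\sup_T|\hat g-g_0|=O_p(\sqrt K\,n^{-2/5})=o_p(1)$. Hence

$$\max_i|\hat g(U_i^T\hat\alpha)-g_0(t_i)|=o_p(1),\qquad \frac1n\sum_i\ell'(\hat R_i)=O(1/n).\tag{3}$$

The second relation is the first-order condition for adding a constant to $\hat g$.

**Example 1 (skewed errors).** Let $W=0$, so that the two criteria agree and $\rho$ plays no role. Let $\varepsilon_i$ equal $2$ with probability $1/3$ and $-1$ with probability $2/3$. The errors have mean zero, and $\ell''$ is positive at both values. All printed hypotheses of Theorem 1 in [4] hold. But (3) and the law of large numbers force $E\ell'(\varepsilon_1)=0$, whereas

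$$E\ell'(\varepsilon_1)=\tfrac2{15}\big(e^{-0.4}-e^{-0.1}\big)\ne0 .$$

So no local minimizer has the asserted rates, and the printed theorem is false.

**Example 2 (minimizing over $\rho$).** Let the errors be standard normal, $\rho_0=1/2$, and

$$W=I_{n/2}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix},$$

as in the simulations of [4]. Our conditions (C1)–(C10) hold. The stationarity of the responses required in [4] holds for the sequence of pairs. Suppose that (2), with $A=I$, is also minimized over $\rho\in[0,1]$, as [4] proposes.

We have $y_2=\frac43(\mu_2+\varepsilon_2)+\frac23(\mu_1+\varepsilon_1)$ and $Ey_2=4$. Put $M(\Delta)=E\ell'(\varepsilon_1-\Delta y_2)$. By (3) and the uniform law of large numbers for the independent pairs, $M(\hat\rho-\rho_0)=o_p(1)$.

The variable $\varepsilon_1-\Delta(y_2-4)$ is a sum of independent centered normal and uniform variables. Its density $\psi$ is therefore even and log-concave, and

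$$M(\Delta)=\int_0^\infty\ell'(x)\{\psi(x+4\Delta)-\psi(x-4\Delta)\}\,dx .$$

For $\Delta\ne0$, the expression in braces has one sign and does not vanish identically, so $M(\Delta)\neq0$. Since $M$ is continuous, $\hat\rho\to\rho_0$ in probability.

The first-order condition in $\rho$ then reads $n^{-1}\sum_i\ell'(\hat R_i)(WY)_i=0$. Its left side tends to

$$E[\ell'(\varepsilon_1)y_2]=\tfrac23E[\varepsilon_1\ell'(\varepsilon_1)]>0,$$

a contradiction. Joint minimization therefore fails even with normal errors.

## 5. Summary

The consistency theorem of [4] fails as printed. Its rates hold under (C1)–(C10), with a known or sufficiently accurate spatial parameter, a suitable number of knots, and $K^{7/4}a_n=o_p(1)$. The proof compares a minimizer with the spline approximation of the truth and bounds the noise by two projections. Whether the restriction on $a_n$ can be removed remains open.

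## Appendix A. Proofs

For $u,v\in\mathbb R^n$, write

$$|v|_k=\Big(\frac1n\sum_i|v_i|^k\Big)^{1/k},\qquad \langle u,v\rangle=\frac1n\sum_iu_iv_i .$$

Products of vectors are taken entrywise. By Hölder's inequality, a matrix with bounded absolute row and column sums is bounded in every norm $|\cdot|_k$. By (C7), this applies to $W$, $H$, $A$ and $A^{-1}$. The norm $\|\cdot\|_\infty$ is taken over $T^+=[a-1/K,\,b+1/K]$. The bound on $K$ gives

$$\sqrt{K/n}=O(K^{-r}),\qquad K^4/n\to0 .$$

We quote two inequalities.

- **Efron–Stein** ([12], Theorem 3.1). Let $F$ be a square-integrable function of independent variables. Let $F^{(j)}$ be obtained by replacing the $j$th variable with an independent copy. Then $\operatorname{Var}F\le\frac12\sum_jE(F-F^{(j)})^2$.
- **Davydov** [13]. If $X$ and $X'$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\beta$, then $|\operatorname{Cov}(X,X')|\le12\beta^{1/3}(E|X|^3E|X'|^3)^{1/3}$.

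### Appendix A.1. The Related Lemmas

**Lemma A1.** *(a) If $s\in S$ and $0\le k\le3$, then $\|s^{(k)}\|_\infty\le CK^{k+1/2}\|s\|$.*

*(b) For each $g\in C^r(T)$ there is $s\in S$, with $s=0$ if $g=0$, such that*

$$\sup_T|s-g|\le CK^{-r},\qquad \sup_T|s'-g'|\le C/K,\qquad \|s''\|_\infty\le C,\qquad \|s'''\|_\infty\le CK .$$

**Proof.** Let $J$ be a knot interval and $J^+$ its $1/K$-neighborhood. For polynomials $Q$ of degree at most $2p-1$, rescaling and the equivalence of norms give

$$\sup_{J^+}|Q^{(k)}|\le CK^k\sup_J|Q|\le CK^{k+1/2}\|Q\|_{L^2(J)}.\tag{A1}$$

This proves (a).

For (b), let $F_t(x)=|t-x|^{2p-1}$ and $N=2p-r$. Then $F_t^{(N)}(x)$ is a nonzero constant times

$$\operatorname{sgn}(t-x)(t-x)^{r-1}=2(t-x)_+^{r-1}-(t-x)^{r-1}.$$

Taylor's formula with integral remainder therefore gives

$$g(t)=Q_0(t)+C_0\int_a^bg^{(r)}(x)F_t^{(N)}(x)\,dx,\qquad \deg Q_0<r\le p,$$

for a constant $C_0$. For each $x$, interpolate $F_t$ at the $2p$ interior knots nearest to $x$ by a polynomial of degree at most $2p-1$. Define $s(t)$ by replacing $F_t^{(N)}(x)$ above with the $N$th derivative of this interpolant at $x$.

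That derivative is a combination of $2p$ values $|t-c_j|^{2p-1}$, with weights of size $O(K^N)$ that do not depend on $t$. Hence $s\in S$. If $|t-x|>C/K$, then $F_t$ is a polynomial on an interval containing $x$ and these knots, so the replacement is exact. Otherwise both terms are $O(K^{1-r})$. Integrating gives $|s-g|\le CK^{-r}$.

Finally, let $Q_1$ be the tangent line of $g$ at an endpoint of $J$. Then $|s-Q_1|\le CK^{-2}$ on $J$. Applying (A1) to this difference gives the three derivative bounds. $\square$

**Lemma A2.** *In operator norm, $n^{-1}\sum_ix_ix_i^T-Ex_1x_1^T=o_p(1)$.*

**Proof.** By Lemma A1(a), each of the $O(K)$ entries of $x_i$ is at most $C\sqrt K|z_i|$ in absolute value. So each entry of $x_ix_i^T$ has $L^3$ norm at most $CK$. By Davydov's inequality and (C4), its sample mean has variance at most $CK^2/n$. The expected squared Frobenius norm of the difference is thus $O(K^4/n)$. $\square$

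**Lemma A3.** *Let $\Pi$ be the orthogonal projection onto a subspace of $\mathbb R^n$ that depends only on the covariates and has dimension at most $D$. For $k=1$ or $2$, let $Z(\gamma)$ have entries $\ell_\gamma^{(k)}(e_i)-E\ell_\gamma^{(k)}(e_i)$. Then*

$$\sup_{\gamma\in\Gamma}|\Pi Z(\gamma)|_2=O_p\big(\sqrt{D/n}\big).$$

**Proof.** Condition on the covariates. Let $F$ be a Lipschitz function and $w$ a Euclidean unit vector. Replacing $\varepsilon_j$ by a copy $\varepsilon_j'$ changes $\sum_iw_iF(e_i)$ by at most $C|\varepsilon_j-\varepsilon_j'|\sum_i|w_i||A_{ij}|$. The Efron–Stein inequality gives

$$\operatorname{Var}\sum_iw_iF(e_i)\le C\sum_j\Big(\sum_i|w_i||A_{ij}|\Big)^2\le C .$$

The functions $\ell_\gamma^{(k)}$ and $\partial_\gamma\ell_\gamma^{(k)}$ are bounded and Lipschitz, uniformly on $\Gamma$. Summing over an orthonormal basis of the subspace shows that $E|\Pi Z(\gamma)|_2^2$ and $E|\Pi Z'(\gamma)|_2^2$ are at most $CD/n$. Now take expectations in

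$$\sup_\Gamma|\Pi Z|_2\le|\Pi Z(\gamma_0)|_2+\int_\Gamma|\Pi Z'(\gamma)|_2\,d\gamma .\qquad\square$$

### Appendix A.2. Proofs of the Main Theorems

**Proof of Theorem 1.** Since $K^{7/4}\eta=o_p(1)$, there is a deterministic $\tau=\tau_n$ with $K^{7/4}\tau\to0$ and $\eta=o_p(\tau)$. Let $s_0\in S^q$ approximate $g_0$ as in Lemma A1(b). Parametrize

$$\alpha=\phi+\sqrt{1-|\phi|^2}\,\alpha_0,\qquad s=s_0+\delta,$$

and let $\hat\theta$ minimize the continuous function $L$ on the compact ball $|\theta|\le\tau$. All order symbols below are uniform on this ball. Write $\ell=\ell_{\gamma_n}$, and work on the event $\gamma_n\in\Gamma$.

*Step 1. The fitted values.* Put

$$h_i=U_i^T(\alpha-\alpha_0)=U_i^T\phi+O(|\phi|^2),\qquad f_i=z_i^T\{s(t_i+h_i)-s_0(t_i)\},\qquad u=Af .$$

For large $n$, every $t_i+h_i$ lies in $T^+$. By Lemma A1,

$$\sup_T|s'-g_0'|\le C(K^{-1}+K^{3/2}\tau)=o(1),\qquad \tau\big(\|s''\|_\infty+\|s'''\|_\infty\big)\le C(K\tau+K^{7/2}\tau^2)=o(1).$$

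Taylor's formula at $t_i$, to first and to second order, gives

$$f_i=x_i^T\theta+o(|\theta|)\,|z_i|,\qquad f_i=v_i+o(|\theta|^2)\,|z_i|,$$

where $v_i=z_i^T\{\delta(t_i)+s'(t_i)h_i+\frac12s''(t_i)h_i^2\}$. Use (C9), Lemma A2 and the bound $|x_i^T\theta|\le C\sqrt K|z_i||\theta|$. With probability tending to one,

$$|u|_2\ge c|\theta|,\qquad |u|_4=O_p(\sqrt K|\theta|),\qquad |u-Av|_4=o_p(|\theta|^2).\tag{A2}$$

Let $V$ be the span of all vectors $A\big(z_{ij}\,\chi^{(k)}(t_i)\,Q(U_i)\big)_{i\le n}$, where $j\le q$, $\chi\in S$, $k\le2$, and $Q$ is a polynomial of degree at most two. Let $V_2$ be the span of the products of two elements of $V$. These spaces depend only on the covariates and have dimensions $O(K)$ and $O(K^2)$. For every $\theta$, we have $Av\in V$ and $(Av)^2\in V_2$.

*Step 2. The noise.* Put

$$\xi_i=\ell'(e_i),\qquad \kappa_i=E\ell_\gamma''(e_i)\big|_{\gamma=\gamma_n},\qquad \zeta_i=\ell''(e_i)-\kappa_i .$$

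These numbers are bounded. Since $\partial_\gamma\ell_\gamma''$ is bounded, (C8) gives $\min_i\kappa_i\ge c$ with probability tending to one.

If $\Pi$ is an orthogonal projection and $\tilde w$ lies in its range, then

$$|\langle\omega,w\rangle|\le|\Pi\omega|_2|w|_2+|\omega|_2|w-\tilde w|_2\tag{A3}$$

for all $\omega$ and $w$. Apply this with $V$ and with $V_2$. By Lemma A3, (C10) and (A2),

$$\begin{aligned}|\langle\xi,u\rangle|&\le O_p\big(\sqrt{K/n}\big)|u|_2+o_p(|\theta|^2),\\ |\langle\zeta,u^2\rangle|&\le O_p\big(K/\sqrt n\big)|u|_4^2+C|u-Av|_4|u+Av|_4=o_p(|\theta|^2).\end{aligned}\tag{A4}$$

The last equality uses $K^2/\sqrt n\to0$ and $\sqrt K\tau\to0$.

*Step 3. Comparison with $\theta=0$.* The residual vector is $R=e-B-u$, where

$$B=A\Big\{\big(z_i^T(s_0-g_0)(t_i)\big)_{i\le n}+(\hat\rho-\rho_0)WY\Big\}.$$

Since $Y=H(\mu+\varepsilon)$, we have $|WY|_2=O_p(1)$, and so $|B|_2=O_p(\eta)$.

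The function $x\mapsto\ell(x-u_i)-\ell(x)$ has Lipschitz constant at most $C|u_i|$, and $\ell'''$ is bounded. Therefore

$$\ell(e_i-B_i-u_i)-\ell(e_i-B_i)\ge-\xi_iu_i+\tfrac12(\kappa_i+\zeta_i)u_i^2-C|B_i||u_i|-C|u_i|^3 .$$

By (A2), $|u|_3^3=O_p(K^{3/2}\tau)|\theta|^2=o_p(|\theta|^2)$.

The penalties with $j>d$ vanish at $\theta=0$ and are nonnegative elsewhere. By the mean value theorem, each other penalty changes by at most

$$\{a_n+b_n(|\theta|+CK^{-r})\}|\theta|=O_p(\eta)|\theta|+o_p(|\theta|^2).$$

Average the inequality for $\ell$ over $i$, and use (A4) and $|\theta|\le C|u|_2$. This gives

$$L(\theta)-L(0)\ge\{c-o_p(1)\}|u|_2^2-O_p(\eta)|u|_2 .$$

At $\hat\theta$ the left side is at most zero. Hence

$$|\hat\theta|\le C|\hat u|_2=O_p(\eta)=o_p(\tau).$$

With probability tending to one, $\hat\theta$ is thus interior to the ball and is a local minimizer. Finally, $|\hat\alpha-\alpha_0|\le2|\hat\theta|$ and $\|\hat g_j-g_{j0}\|\le|\hat\theta|+CK^{-r}$. $\square$

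**Proof of Theorem 2.** Let $\delta^\circ=(0,\dots,0,\hat g_{d+1},\dots,\hat g_q)^T$ and $\nu=\|\delta^\circ\|=O_p(\eta)$. Deleting these components keeps the parameter in the ball. It adds to the residual the vector

$$w=A\big(z_i^T\delta^\circ(t_i+\hat h_i)\big)_{i\le n}.$$

The upper eigenvalue bound and Lemmas A1(a) and A2 give $|w|_2=O_p(\nu+K^{3/2}\tau\nu)=O_p(\nu)$. Taylor's formula to second order puts $w$ within $O_p(K^{7/2}\nu|\hat\theta|^3)=o_p(\eta\nu)$ of $V$ in the norm $|\cdot|_2$. By (A3) and Lemma A3, the average loss changes by at most

$$|\langle\xi,w\rangle|+C\big(|B+\hat u|_2+|w|_2\big)|w|_2=O_p(\eta)\,\nu .$$

With probability tending to one, $\|\hat g_j\|\le\lambda_j$ for all $j>d$, so the penalty falls by at least $c\nu\min_{j>d}\lambda_j$. Since $\lambda_j/\eta\to\infty$, the minimality of $\hat\theta$ forces $\nu=0$ with probability tending to one. $\square$
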